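# Monotonic Concentration Profiles in Multi-Component Distillation Columns beyond Constant Relative Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract** Mertens, Kunde, Kienle and Michaels proved that the total molar fraction of the $k$ most volatile components is monotonic along a single-feed distillation column. They assume constant relative volatilities, equilibrium trays and constant molar overflow. We prove their inequality for every phase equilibrium that has a fixed volatility order and satisfies one comparison condition per column section. For ideal mixtures at constant pressure, these conditions follow from an explicit criterion on neighboring vapor pressure curves. The criterion is sharp: if it fails, adding one very heavy or very light component produces a section with a non-monotonic profile. It holds for all Clausius–Clapeyron mixtures whose vapor pressure curves do not cross in the boiling range, whatever the latent heats. If the curves do not touch either, sufficiently small non-ideal perturbations are covered as well. The theorem admits tray-dependent Murphree efficiencies for the phase moving towards the feed. It also admits molar flows that increase towards the feed, within a limit set by the efficiency. Under constant molar overflow, we further show that every single component has a unimodal profile in each section.

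## 1 Introduction

This paper studies the shape of steady-state concentration profiles in tray-by-tray models of distillation columns. Monotonic profiles are useful in deterministic global optimization, because they allow variable bounds to be passed from one tray to the next. For binary mixtures, this was exploited by Ballerstein et al. [2] and by Kunde et al. [3].

With three or more components, a molar fraction may pass through a maximum inside the column. Asano and Fujita [1] gave conditions for such maxima under constant relative volatilities. Mertens, Kunde, Kienle and Michaels [4] recovered monotonicity by aggregating the $k$ most volatile components. Their main theorem [4, Theorem 1] states that, in the stripping section, the relative growth of the aggregated molar fraction from one tray to the next is non-increasing in $k$. In probabilistic terms, consecutive trays are comparable in the reversed hazard rate order [6]. To our knowledge, this is the most general result of its kind.

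The theorem in [4] requires constant relative volatilities. These are an approximation even for ideal mixtures, since under Raoult's law they force all vapor pressure curves to be proportional. Non-ideal thermodynamics is named in [4] as future work. We improve the theorem in three respects.

- *Weaker assumptions.* The inequality holds whenever the volatility order is fixed and a comparison condition on the equilibrium ratios is satisfied (Theorem 1). Trays need not reach equilibrium, and molar flows may vary subject to the flow condition (2) below.
- *A sharp criterion.* At constant pressure, we characterize the ideal mixtures with fixed volatility order whose profiles are monotonic and remain so when a heavier or lighter component is added (Theorem 5). All Clausius–Clapeyron mixtures with fixed volatility order belong to this class (Corollary 6).
- *Stronger conclusions.* Under the same conditions, all equilibrium ratios are monotonic, and so is the temperature of an ideal mixture. With constant molar overflow, each single component is unimodal in each section. If the trays are also at equilibrium, the maxima are ordered by volatility.

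The aggregated variables, the symmetry between the two sections and the form of the bounds in Section 6 are taken from [4]. The induction is different. It measures the change between trays relative to the difference of the two equilibrium phases, and this choice of scale leads to the sharp criterion.

Section 2 describes the column model, and Section 3 states the conditions on the phase equilibrium. Monotonicity is proven in Section 4. In Section 5, we determine mixtures that satisfy the conditions and prove sharpness. Section 6 transfers the bound tightening of [4] to the new setting.

## 2 Distillation Column Model

We consider a column in steady state with one feed and two products. A *composition* of $n\ge2$ components is a non-negative vector whose entries sum to one. For a vector denoted by a lower-case letter, the capital letter denotes its partial sums, as in $X_k=\sum_{i\le k}x_i$. For compositions, these are the *aggregated concentrations*. We write $\boldsymbol x\preceq\boldsymbol x'$ if $X_k\le X_k'$ for all $k$.

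A *phase equilibrium model* is a set of *states* $(\boldsymbol x,\boldsymbol y,\boldsymbol K)$. A state consists of a liquid composition, a vapor composition and equilibrium ratios $K_i>0$ with $y_i=K_ix_i$.

In the stripping section, trays are counted from the bottom. Each tray $l=1,\dots,u+1$ carries a state $(\boldsymbol x_l,\boldsymbol y_l^*,\boldsymbol K_l)$, and

$$
\begin{aligned}
\boldsymbol y_0&=\boldsymbol x_1,\\
\boldsymbol y_l&=(1-\eta_l)\,\boldsymbol y_{l-1}+\eta_l\,\boldsymbol y_l^*, && l=1,\dots,u+1,\\
\boldsymbol x_{l+1}&=\nu_l\,\boldsymbol y_l+(1-\nu_l)\,\boldsymbol x_1, && l=1,\dots,u.
\end{aligned}\tag{1}
$$

These equations describe the total reboiler, the mass transfer and the mass balance. Here $\eta_l\in[0,1]$ is the Murphree efficiency [5], common to all components, and $\eta_l=1$ defines an *equilibrium tray*. The flow ratio is $\nu_l=V_l/(V_l+B)\in[0,1]$, where $V_l$ is the vapor flow leaving tray $l$ and $B$ is the bottom flow. We impose the *flow condition*

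$$
0\le\nu_l-\nu_{l-1}\le\eta_l\,\nu_l\,(1-\nu_{l-1}),\qquad l=2,\dots,u. \tag{2}
$$

For $B>0$, it reads $0\le V_l-V_{l-1}\le\eta_lV_l$. It always holds under *constant molar overflow*, that is, if $\nu_l$ does not depend on $l$. On equilibrium trays, it only requires $\nu_l\ge\nu_{l-1}$.

The rectifying section has its own parameters $u,\eta_l,\nu_l$, and its trays are counted from the top. Tray $l$ carries a state $(\boldsymbol x_l^*,\boldsymbol y_l,\boldsymbol K_l)$, and

$$
\boldsymbol x_0=\boldsymbol y_1,\qquad
\boldsymbol x_l=(1-\eta_l)\,\boldsymbol x_{l-1}+\eta_l\,\boldsymbol x_l^*,\qquad
\boldsymbol y_{l+1}=\nu_l\,\boldsymbol x_l+(1-\nu_l)\,\boldsymbol y_1, \tag{3}
$$

with the same index ranges as in (1). Now $\nu_l$ is the ratio of liquid to vapor flow below tray $l$, and the efficiency refers to the liquid. In both sections, the efficiency thus refers to the phase moving towards the feed.

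A *column* consists of two such sections that share their last tray, the feed tray, which is an equilibrium tray. The feed balance will not be needed. A component that is absent from a product is absent from the corresponding section and can be deleted. We therefore assume that all tray compositions are strictly positive.

## 3 Conditions on the Phase Equilibrium

In this section, we state our assumptions on the mixture. Let $(\boldsymbol x,\boldsymbol y,\boldsymbol K)$ and $(\boldsymbol x',\boldsymbol y',\boldsymbol K')$ denote arbitrary states.

**(O)** $K_1\ge K_2\ge\dots\ge K_n$.

**(S)** If $\boldsymbol x\preceq\boldsymbol x'$, then $K_i'\le K_i$ for all $i$, and the quotient

$$
q_i:=\frac{1-1/K_i'}{1-1/K_i}
$$

is non-increasing in $i$ on $\{i:K_i'>1\}$.

**(R)** If $\boldsymbol y'\preceq\boldsymbol y$, then $K_i'\ge K_i$ for all $i$, and $(1-K_i')/(1-K_i)$ is non-decreasing in $i$ on $\{i:K_i'<1\}$.

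Condition (O) fixes the volatility order. The first part of (S) says that a lighter liquid has smaller equilibrium ratios. The second part concerns the components that are enriched in the vapor. Among these, the heavier ones lose the larger share of their enrichment $(y_i-x_i)/y_i$.

As in [4, Subsection 4.2], the two sections are related by a symmetry. The *mirrored model* has the states

$$
\hat x_i=y_{n+1-i},\qquad \hat y_i=x_{n+1-i},\qquad \hat K_i=1/K_{n+1-i}. \tag{4}
$$

Then $\hat X_k=1-Y_{n-k}$, where $Y_0:=0$. Substitution shows that mirroring preserves (O), exchanges (S) and (R), and turns System (3) into System (1).

## 4 Monotonicity of the Concentration Profiles

We treat the stripping section in Subsection 4.1. The rectifying section and the whole column follow in Subsection 4.2.

### 4.1 Stripping Section

We call a sequence *unimodal* if it is first non-decreasing and then non-increasing, where either part may be empty.

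**Theorem 1** *Assume (O) and (S), and consider a solution of System (1) that satisfies (2).*

*(a) For $k=1,\dots,n-1$ and $l=1,\dots,u$,*

$$
\frac{X_{k,l+1}-X_{k,l}}{X_{k,l}}\ \ge\ \frac{X_{k+1,l+1}-X_{k+1,l}}{X_{k+1,l}}\ \ge\ 0. \tag{5}
$$

*The same holds with $Y$ in place of $X$, for $l=0,\dots,u$.*

*(b) $K_{i,l+1}\le K_{i,l}$ for all $i$ and $l=1,\dots,u$.*

*(c) Under constant molar overflow, the sequences $\{x_{i,l}\}_l$ and $\{y_{i,l}\}_l$ are unimodal for every $i$.*

*(d) Under constant molar overflow with equilibrium trays, $\max\{1,\,x_{i,l+1}/x_{i,l}\}$ is non-increasing in $i$. The components whose liquid molar fraction grows strictly from tray $l$ to tray $l+1$ are $1,\dots,k_l$, where $k_1\ge k_2\ge\dots\ge k_u\ge0$.*

Theorem 1 of [4] is inequality (5) in the special case $K_i=\alpha_i/\sum_j\alpha_jx_j$, $\eta_l=1$ and $\nu_l=\nu$. This model satisfies (O), (S) and (R), see Section 5.

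For the proof, we fix a tray $l$ and write $\boldsymbol x,\boldsymbol y^*,\boldsymbol K,\eta$ without the tray index. Primes refer to tray $l+1$. We put $\boldsymbol b:=\boldsymbol x_1$ and

$$
\boldsymbol g:=\boldsymbol y^*-\boldsymbol x,\qquad
\boldsymbol f:=\boldsymbol y^*-\boldsymbol y_{l-1},\qquad
\boldsymbol d:=\boldsymbol x'-\boldsymbol x .
$$

Let $s$ be the number of components with $K_i>1$. By (O), $g_i>0$ holds exactly for $i\le s$. A vector $\boldsymbol z$ with $Z_n=0$ is called *admissible* on tray $l$ if

$$
z_i\le0\ \text{ for } i>s\qquad\text{and}\qquad Z_k/G_k\ \text{ is non-increasing in } k=1,\dots,s .
$$

We will use the following observations.

- If $w_1,\dots,w_{k+1}>0$, then $Z_k/W_k\ge Z_{k+1}/W_{k+1}$ is equivalent to $Z_k/W_k\ge z_{k+1}/w_{k+1}$. The same holds with both inequalities reversed.
- The admissible vectors form a convex cone containing $\boldsymbol g$. They satisfy $Z_k\ge0$ for all $k$. For $k\ge s$, this follows from $Z_k=-\sum_{i>k}z_i$, and for $k<s$ from $Z_k/G_k\ge Z_s/G_s$.
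- If $\boldsymbol z$ is admissible, then $Z_k/X_k$ and $Z_k/Y_k^*$ are non-increasing in $k=1,\dots,n$. For the first claim, we need $z_{k+1}/x_{k+1}\le Z_k/X_k$. This is clear if $z_{k+1}\le0$. Otherwise $k+1\le s$, and since $g_i/x_i=K_i-1$ is non-increasing in $i$,
$$
\frac{z_{k+1}}{x_{k+1}}=\frac{z_{k+1}}{g_{k+1}}\cdot\frac{g_{k+1}}{x_{k+1}}\le\frac{Z_k}{G_k}\cdot\frac{G_k}{X_k}=\frac{Z_k}{X_k}.
$$
The second claim follows in the same way from $g_i/y_i^*=1-1/K_i$.

**Lemma 2** *Under the assumptions of Theorem 1, on every tray $l$,*

$$
\boldsymbol f\text{ is admissible}\qquad\text{and}\qquad y_{i,l-1}\ge b_i\ \text{ for } i\le s. \tag{6}
$$

*For $l\le u$, the vector $\boldsymbol d$ is admissible as well, and $K_i'\le K_i$ for all $i$.*

*Proof* We use induction on $l$. On the first tray, $\boldsymbol y_0=\boldsymbol b$ and $\boldsymbol f=\boldsymbol g$, so (6) holds. Now assume (6) on a tray $l\le u$. Setting $\nu_0:=\nu_1$, we have $\boldsymbol x=\nu_{l-1}\boldsymbol y_{l-1}+(1-\nu_{l-1})\boldsymbol b$ for every $l\ge1$.

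*Step 1: The vector $\boldsymbol d$.* By (2), there is a $\theta\in[0,\eta\nu_l]$ with $1-\nu_l=(1-\theta)(1-\nu_{l-1})$. The mass balance becomes

$$
\boldsymbol x'=\theta\,\boldsymbol y_l+(1-\theta)\bigl(\boldsymbol x+\nu_{l-1}(\boldsymbol y_l-\boldsymbol y_{l-1})\bigr).
$$

We insert $\boldsymbol y_l-\boldsymbol x=\boldsymbol g-(1-\eta)\boldsymbol f$ and $\boldsymbol y_l-\boldsymbol y_{l-1}=\eta\boldsymbol f$, and use $(1-\theta)\nu_{l-1}=\nu_l-\theta$. This gives

$$
\boldsymbol d=\theta\,\boldsymbol g+(\eta\nu_l-\theta)\,\boldsymbol f. \tag{7}
$$

Both coefficients are non-negative, so $\boldsymbol d$ is admissible. In particular, $\boldsymbol x\preceq\boldsymbol x'$. Condition (S) now yields $K_i'\le K_i$ for all $i$, hence $s'\le s$, and $q_1\ge\dots\ge q_{s'}>0$.

*Step 2: Sign conditions.* Let $\boldsymbol m:=\boldsymbol y^*-\boldsymbol x'=\boldsymbol g-\boldsymbol d$. For $i\le s$, the induction hypothesis gives $b_i\le x_i\le y_{i,l-1}$, and therefore $f_i\le g_i$. Since also $y_i^*>x_i\ge b_i$, we get $y_{i,l}\ge b_i$. This proves the second part of (6) on tray $l+1$. Together with the mass balance and (7), it also shows

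$$
x_i'\le y_{i,l}\qquad\text{and}\qquad m_i\ge(1-\eta\nu_l)\,g_i\ge0\qquad\text{for } i\le s. \tag{8}
$$

Next, we claim that

$$
y_i^{*\prime}\le\min\{y_i^*,\,y_{i,l}\}\qquad\text{for } i>s'. \tag{9}
$$

For $s'<i\le s$, this follows from $y_i^{*\prime}\le x_i'$ and (8). For $i>s$, we have $d_i\le0$ and $f_i\le0$, so that $y_i^{*\prime}=K_i'x_i'\le K_ix_i=y_i^*\le y_{i,l}$. In particular, $f_i'=y_i^{*\prime}-y_{i,l}\le0$ for $i>s'$.

*Step 3: The ratio $M_k/G_k'$ is non-decreasing in $k=1,\dots,s'$.* For $i\le s'$, we have $q_ig_i=(1-1/K_i')\,y_i^*$ and $y_i^{*\prime}=K_i'(y_i^*-m_i)$. This leads to the identity

$$
g_i'-m_i=y_i^{*\prime}-y_i^*=K_i'\,(q_ig_i-m_i). \tag{10}
$$

Fix $k<s'$. We have to show

$$
M_k/G_k'\le m_{k+1}/g_{k+1}'. \tag{11}
$$

Put $\rho:=M_k/G_k\ge0$, $q:=q_{k+1}$ and $\kappa:=K_{k+1}'>1$. As $\boldsymbol d$ is admissible, $M_j/G_j=1-D_j/G_j$ is non-decreasing in $j\le s$. Hence

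$$
M_j\le\rho\,G_j\ \text{ for } j\le k,\qquad m_i\ge\rho\,g_i\ \text{ for } k<i\le s .
$$

Suppose first that $q\ge\rho$. For $j\le k$, we then have

$$
U_j:=\sum_{i\le j}(q_ig_i-m_i)\ge(q-\rho)\,G_j\ge0 .
$$

Summation by parts in (10) and condition (O) yield

$$
G_k'-M_k=\sum_{j<k}(K_j'-K_{j+1}')\,U_j+K_k'U_k\ge\kappa\,(q-\rho)\,G_k .
$$

Thus $G_k'\ge\omega G_k$ with $\omega:=\rho+\kappa(q-\rho)\ge q>0$. On the other hand, (10) gives

$$
g_{k+1}'=\kappa q\,g_{k+1}-(\kappa-1)\,m_{k+1}\le\omega\,g_{k+1}.
$$

Therefore $M_k/G_k'\le\rho/\omega\le m_{k+1}/g_{k+1}'$.

Suppose next that $q<\rho$. For $k<i\le s'$, we have $q_ig_i<\rho g_i\le m_i$, so (10) implies $y_i^{*\prime}<y_i^*$. In view of (9), $y_i^{*\prime}\le y_i^*$ holds for all $i>k$. Both vectors sum to one, and hence $G_k'-M_k=Y_k^{*\prime}-Y_k^*\ge0$. Since $g_{k+1}'<m_{k+1}$, we obtain $M_k/G_k'\le1<m_{k+1}/g_{k+1}'$. This proves (11).

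*Step 4: The vector $\boldsymbol f'$.* It remains to show that $1-F_k'/G_k'$ is non-decreasing in $k\le s'$. We have

$$
\boldsymbol g'-\boldsymbol f'=\boldsymbol y_l-\boldsymbol x'=\boldsymbol m-(1-\eta)\boldsymbol f .
$$

For $\eta=1$, the claim is Step 3. For $\eta<1$, (8) gives $M_k>0$, and

$$
1-\frac{F_k'}{G_k'}=\frac{M_k}{G_k'}\left(1-(1-\eta)\,\frac{F_k/G_k}{M_k/G_k}\right).
$$

The bracket equals $(Y_{k,l}-X_k')/M_k$, which is non-negative by (8). It is non-decreasing in $k$, because $F_k/G_k\ge0$ is non-increasing and $M_k/G_k>0$ is non-decreasing. By Step 3, the product is non-decreasing. Hence (6) holds on tray $l+1$. □

*Proof (Theorem 1)* (a) By Lemma 2 and the third observation, $D_k/X_k$ is non-increasing in $k$. It vanishes for $k=n$, which gives (5). Likewise, $F_k/Y_k^*=1-Y_{k,l-1}/Y_k^*$ is non-increasing in $k$. Hence so is

$$
Y_{k,l}/Y_{k,l-1}=1-\eta+\eta\,Y_k^*/Y_{k,l-1},
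$$

and this ratio equals one for $k=n$.

(b) This is contained in Lemma 2.

(c) Let $\nu_l=\nu$. Then $\theta=0$, so $\boldsymbol d=\eta\nu\boldsymbol f$ and $\boldsymbol y_l-\boldsymbol y_{l-1}=\eta\boldsymbol f$. If $f_i\le0$, then $x_i'\le x_i$, and (b) gives $y_i^{*\prime}\le y_i^*\le y_{i,l}$. Thus

$$
f_i\le0\quad\Longrightarrow\quad f_i'\le0, \tag{12}
$$

and both sequences are unimodal.

(d) Let also $\eta_l=1$ for all $l$. Note that $f_j>0$ implies $j\le s$. We show by induction on $l$ that

$$
f_i/g_i\ge f_j/g_j\qquad\text{whenever } i<j\text{ and } f_j>0. \tag{13}
$$

This holds on the first tray, where $\boldsymbol f=\boldsymbol g$. Assume it on tray $l$, and let $i<j$ and $f_j'>0$. Then $j\le s'$, and $f_j>0$ by (12). For $c\le s'$, put $r_c:=m_c/g_c=1-\nu f_c/g_c$. By (8) and (13), $0\le r_i\le r_j$.

Since $\boldsymbol y_l=\boldsymbol y^*$, identity (10) reads $f_c'=g_c'-m_c=K_c'g_c(q_c-r_c)$. Therefore $q_i-r_i\ge q_j-r_j>0$, and

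$$
\frac{g_i'}{f_i'}=1+\frac{r_i}{K_i'(q_i-r_i)}\le1+\frac{r_j}{K_j'(q_j-r_j)}=\frac{g_j'}{f_j'} .
$$

This is (13) on tray $l+1$. Finally, $x_i'/x_i-1=\nu\,(f_i/g_i)(K_i-1)$ for $i\le s$, and $x_i'\le x_i$ whenever $f_i\le0$. The assertions follow from (O), (12) and (13). □

We add two remarks on the flow condition.

- Its first inequality cannot be dropped. Take two components with constant relative volatility, and equilibrium trays. As the relative volatility tends to infinity, $X_{1,l+1}$ tends to $\nu_l+(1-\nu_l)X_{1,1}$. So $\nu_l<\nu_{l-1}$ leads to $X_{1,l+1}<X_{1,l}$.
- In the stripping section, it can be replaced by the energy balance $V_l\sum_i\lambda_iy_{i,l}=\text{const}>0$ with constant latent heats $0<\lambda_1\le\dots\le\lambda_n$. Indeed, (6) on tray $l$ gives $\boldsymbol y_{l-1}\preceq\boldsymbol y_l$, and hence $V_l\ge V_{l-1}$. Moreover, $y_{i,l}\ge(1-\eta_l)y_{i,l-1}$ gives $(1-\eta_l)V_l\le V_{l-1}$. Thus (2) is available at the point where the induction uses it.

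### 4.2 Rectifying Section

Applying Theorem 1 to the mirrored model (4) gives the counterpart for the upper part of the column.

**Corollary 3** *Assume (O) and (R), and consider a solution of System (3) that satisfies (2). Then $(1-Y_{k,l+1})/(1-Y_{k,l})$ is at least one and non-decreasing in $k=1,\dots,n-1$. The same holds with $X$ in place of $Y$, and $K_{i,l+1}\ge K_{i,l}$ for all $i$. Under constant molar overflow, all single components have unimodal profiles. If the trays are also equilibrium trays, then $\max\{1,\,y_{i,l+1}/y_{i,l}\}$ is non-decreasing in $i$.*

Since the two sections share the feed tray, their profiles can be joined.

**Corollary 4** *Assume (O), (S) and (R), and consider a column that satisfies (2) in both sections. From the bottom to the top, all $X_k$ and $Y_k$ are non-decreasing, and all $K_i$ are non-increasing.*

## 5 Mixtures with Monotonic Profiles

We now examine the conditions of Section 3 for concrete mixtures. Subsection 5.1 gives the sharp criterion for ideal mixtures, and Subsection 5.2 verifies it for the usual vapor pressure equations. Subsection 5.3 treats non-ideal mixtures.

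### 5.1 Ideal Mixtures

An *ideal mixture* is given by positive, continuous and strictly increasing functions $K_i(T)$ on an open temperature interval $I$. Its states are all triples $(\boldsymbol x,\boldsymbol y,\boldsymbol K(T))$ with $T\in I$ and $y_i=K_i(T)x_i$. We say that it is *ordered* if $K_1(T)\ge\dots\ge K_n(T)$ on $I$.

Raoult's law at constant pressure $P$ is the case $K_i=p_i(T)/P$. Constant relative volatilities are obtained from $K_i=\alpha_iT$ on $(0,\infty)$. For ideal mixtures, the last statement of Corollary 4 means that the temperature is non-increasing from the bottom to the top.

Consider the following criteria, each required for $i=1,\dots,n-1$.

**(S°)** $\dfrac{1-1/K_{i+1}(T)}{1-1/K_i(T)}$ is non-decreasing in $T$ on $\{T\in I:K_{i+1}(T)>1\}$.

**(R°)** $\dfrac{1-K_i(T)}{1-K_{i+1}(T)}$ is non-increasing in $T$ on $\{T\in I:K_i(T)<1\}$.

They do not follow from the ordering. For example, (S°) fails for $K_1=2T-2$ and $K_2=T$ on $(2,\infty)$.

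For $\varepsilon\in(0,1)$, a *heavy extension* of the mixture has one further component with $K_{n+1}=\varepsilon K_n$. A *light extension* has one further component with $K_0=K_1/\varepsilon$.

**Theorem 5** *For an ordered ideal mixture, the following are equivalent.*

*(i) Criterion (S°) holds.*

*(ii) The mixture and all its heavy extensions satisfy (S).*

*(iii) For every heavy extension, all sequences $\{X_{k,l}\}_l$ are monotonic in every stripping section with equilibrium trays and constant molar overflow.*

*The same equivalence holds for (R°), (R), light extensions and the sequences $\{Y_{k,l}\}_l$ in rectifying sections.*

*Proof* The mirrored model is an ideal mixture in the variable $-T$, and mirroring exchanges (S°) and (R°). So it suffices to prove the first equivalence.

(i) ⇒ (ii). Consider states with $\boldsymbol x\preceq\boldsymbol x'$ and temperatures $T,T'$. The ordering gives $\sum_iK_i(T)x_i'\ge\sum_iK_i(T)x_i=1$. Hence $T'\le T$ and $K_i'\le K_i$. If $K_{i+1}'>1$, then (S°), applied to $T'\le T$, states that $q_{i+1}\le q_i$. This proves (S).

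Heavy extensions inherit (S°). Indeed, $w=1/K_n(T)$ decreases in $T$, and $(1-w/\varepsilon)/(1-w)$ decreases in $w<\varepsilon$.

(ii) ⇒ (iii). This follows from Theorem 1(a).

(iii) ⇒ (i). Suppose that (S°) fails. Then there are indices $i$ and $j=i+1$ and temperatures $T'<T$ in $I$ with $K_j(T')>1$ and

$$
0<q_i<q_j<1,\qquad\text{where } q_c=\frac{1-1/K_c(T')}{1-1/K_c(T)} .
$$

Take the heavy extension with parameter $\varepsilon$, equilibrium trays and $\nu=1-q_j$. Define the bottom composition by $x_{j,1}=1/K_j(T)$, $x_{i,1}=\varepsilon$ and $x_{c,1}=\varepsilon^2$ for all other $c\le n$. Component $n+1$ takes the remainder. We let $\varepsilon\to0$.

The increasing function $t\mapsto\sum_cK_c(t)x_{c,1}$ converges pointwise to $K_j(t)/K_j(T)$. As $I$ is open, tray 1 has a state for small $\varepsilon$. Its temperature tends to $T$, and $\boldsymbol y_1$ tends to the $j$-th unit vector. It follows that

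$$
x_{j,2}\to\nu+\frac{1-\nu}{K_j(T)}=1-q_j\Bigl(1-\frac1{K_j(T)}\Bigr)=\frac1{K_j(T')},
$$

while $x_{c,2}\to0$ for all other $c\le n$. By the same argument, tray 2 has a state whose temperature tends to $T'$, and $\boldsymbol y_2$ tends to the $j$-th unit vector. Then $\boldsymbol x_3-\boldsymbol x_2\to0$, so tray 3 has a state too.

On the first two trays, the components $c<i$ are of order $\varepsilon^2$. Hence

$$
\frac{X_{i,2}}{X_{i,1}}\to\nu K_i(T)+1-\nu>1
$$

and

$$
\frac{Y_{i,2}}{Y_{i,1}}\to K_i(T')\Bigl(1-q_j\Bigl(1-\frac1{K_i(T)}\Bigr)\Bigr)<K_i(T')\Bigl(1-q_i\Bigl(1-\frac1{K_i(T)}\Bigr)\Bigr)=1 .
$$

Since $X_{i,3}-X_{i,2}=\nu(Y_{i,2}-Y_{i,1})$, we obtain $X_{i,1}<X_{i,2}>X_{i,3}$ for all small $\varepsilon$. This contradicts (iii). □

### 5.2 Vapor Pressure Equations

Let the functions $K_i$ be continuously differentiable with $h_i:=\mathrm d\ln K_i/\mathrm dT>0$. Logarithmic differentiation shows that (S°) and (R°) are, respectively, equivalent to

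$$
\frac{K_i-1}{h_i}\ge\frac{K_{i+1}-1}{h_{i+1}}\ \text{ where } K_{i+1}>1,
\qquad
\frac{1/K_i-1}{h_i}\le\frac{1/K_{i+1}-1}{h_{i+1}}\ \text{ where } K_i<1. \tag{14}
$$

In parts (b) and (c) below, $T_1^{\mathrm b}<\dots<T_n^{\mathrm b}$ are the boiling points at column pressure. There we take $I=(T_1^{\mathrm b},T_n^{\mathrm b})$, which contains the bubble point of every strictly positive composition.

**Corollary 6** *An ordered ideal mixture satisfies (S) and (R) in each of the following cases.*

*(a) $K_{i+1}/K_i\le h_i/h_{i+1}\le K_i/K_{i+1}$ on $I$ for all $i<n$. This includes constant relative volatilities, for which $h_i=h_{i+1}$.*

*(b) (Clausius–Clapeyron) $\ln K_i=\lambda_i\,(1/T_i^{\mathrm b}-1/T)$ with arbitrary $\lambda_i>0$.*

*(c) (Antoine) $\ln K_i=B_i\,\bigl(1/\Theta_i-1/(T+C_i)\bigr)$ with $B_i>0$, where the numbers $\Theta_i:=T_i^{\mathrm b}+C_i$ satisfy $0<\Theta_1\le\dots\le\Theta_n$ and $\Theta_i\ge2(T_i^{\mathrm b}-T_1^{\mathrm b})$.*

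*Conversely, if a mixture of the form (b) is not ordered, then (5) or its counterpart in Corollary 3 fails for some section with equilibrium trays and constant molar overflow.*

*Proof* By Theorem 5, it suffices to check (14). In case (a), we use that $(v-1)/(w-1)\ge v/w$ for $v\ge w>1$. We apply this to $(v,w)=(K_i,K_{i+1})$ and to $(v,w)=(1/K_{i+1},1/K_i)$.

For (b) and (c), put $\tau_i:=(\ln K_i)/h_i$ and $\varphi(t):=(e^t-1)/t$, with $\varphi(0):=1$. The function $\varphi$ is positive and increasing, and

$$
\frac{K_i-1}{h_i}=\varphi(\ln K_i)\,\tau_i,\qquad\frac{1/K_i-1}{h_i}=\varphi(-\ln K_i)\,(-\tau_i).
$$

Hence (14) follows from the ordering once we know that $\tau_i\ge\tau_{i+1}$.

In case (b), $\tau_i=T^2/T_i^{\mathrm b}-T$. This does not involve $\lambda_i$ and is strictly decreasing in $i$.

In case (c), $\tau_i=t_i+t_i^2/\Theta_i$ with $t_i:=T-T_i^{\mathrm b}$. We have $-\Theta_{i+1}/2\le t_{i+1}\le t_i$, and $t+t^2/\Theta$ increases for $t\ge-\Theta/2$. Thus $\tau_{i+1}\le t_i+t_i^2/\Theta_{i+1}\le\tau_i$.

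For the converse, let $K_i(T)<K_{i+1}(T)$ for some $T\in I$, and note that $K_1(T)>1>K_n(T)$. Suppose that $K_{i+1}(T)\ge1$. Then $T\ge T_{i+1}^{\mathrm b}>T_i^{\mathrm b}$, so $K_i(T)>1$. Hence some composition supported on $\{i,n\}$ has bubble point $T$. Approximate it by strictly positive compositions $\boldsymbol x_1$ with the same bubble point. Then $Y_{i,1}/X_{i,1}\to K_i(T)<K_{i+1}(T)$. But for $\nu>0$, inequality (5) with $l=1$ and $k=i$ requires $Y_{i,1}/X_{i,1}\ge K_{i+1}(T)$.

If instead $K_{i+1}(T)<1$, the mirrored argument applies, starting from a vapor supported on $\{1,i+1\}$. □

For Clausius–Clapeyron mixtures, the inequality of [4] and its mirror image therefore hold in all sections exactly when the volatility order is fixed over the boiling range.

### 5.3 Non-Ideal Mixtures

Now let $\boldsymbol K$ be a $C^1$ function of $\boldsymbol x$ on the whole simplex of compositions, and suppose that $\boldsymbol x\mapsto\boldsymbol y$ is a diffeomorphism of the simplex. Using $X_1,\dots,X_{n-1}$ or $Y_1,\dots,Y_{n-1}$ as coordinates, put

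$$
c_{ik}:=-\frac{\partial\ln K_i}{\partial X_k},\qquad\tilde c_{ik}:=-\frac{\partial\ln K_i}{\partial Y_k}.
$$

The conditions of Section 3 can then be tested pointwise.

**Lemma 7** *Assume (O). Condition (S) holds if all $c_{ik}\ge0$ and*

$$
c_{ik}\,(K_{i+1}-1)\le c_{i+1,k}\,(K_i-1)\qquad\text{wherever } K_{i+1}>1 .
$$

*Condition (R) holds if all $\tilde c_{ik}\ge0$ and*

$$
\tilde c_{i+1,k}\,(1/K_i-1)\le\tilde c_{ik}\,(1/K_{i+1}-1)\qquad\text{wherever } K_i<1 .
$$

*Proof* Let $\boldsymbol x\preceq\boldsymbol x'$. Every $K_i$ is non-increasing along the segment from $\boldsymbol x$ to $\boldsymbol x'$. If $K_{i+1}'>1$, we therefore have $K_i\ge K_{i+1}>1$ on the whole segment. Integrating along it, parametrized by $t\in[0,1]$, gives

$$
\ln q_j=-\int_0^1\sum_{k<n}(X_k'-X_k)\,\frac{c_{jk}}{K_j-1}\,\mathrm dt,\qquad j=i,\,i+1 .
$$

Hence $q_{i+1}\le q_i$. The second statement follows by mirroring. □

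For the two basic ideal models, these inequalities are strict, so they survive perturbations. The proof is given in Appendix A.

**Corollary 8** *Consider either pairwise distinct constant relative volatilities, or a Clausius–Clapeyron mixture with $K_1>\dots>K_n$ on $[T_1^{\mathrm b},T_n^{\mathrm b}]$. Every phase equilibrium model $\boldsymbol x\mapsto\boldsymbol K$ that is sufficiently $C^1$-close to it satisfies (O), (S) and (R). This applies in particular to equilibrium ratios $\gamma_i(\boldsymbol x)K_i(T)$ with activity coefficients for which $\ln\gamma_i$ is sufficiently small in $C^1$.*

## 6 Domain Reduction Techniques

The bound tightening of [4, Subsection 5.1] alternates between the mass balance and the phase equilibrium. Both steps remain valid under (O), (S) and (2). We describe them for a stripping section with equilibrium trays. The rectifying section follows from (4), with (R) in place of (S).

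Theorem 1(a) gives $Y_{k,l}\ge Y_{k,0}=X_{k,1}$. In the mass balance, replacing $\nu_l$ by a smaller value therefore cannot increase the right-hand side, and replacing it by a larger value cannot decrease it. For lower and upper bounds in $[0,1]$, we obtain

$$
\nu_l^{\mathrm{lo}}Y_{k,l}^{\mathrm{lo}}+(1-\nu_l^{\mathrm{lo}})X_{k,1}^{\mathrm{lo}}\ \le\ X_{k,l+1}\ \le\ \nu_l^{\mathrm{up}}Y_{k,l}^{\mathrm{up}}+(1-\nu_l^{\mathrm{up}})X_{k,1}^{\mathrm{up}} .
$$

For the phase equilibrium, let $\Phi_k(\boldsymbol X)$ denote the value of $Y_k$ in equilibrium with the aggregated liquid composition $\boldsymbol X$. The next lemma extends [4, Lemma 6] and is proven in Appendix B.

**Lemma 9** *Suppose that every liquid composition has a state, and that $\boldsymbol x\preceq\boldsymbol x'$ implies $K_i'\le K_i$ for all $i$. Let $\boldsymbol X^{\mathrm{lo}}\le\boldsymbol X\le\boldsymbol X^{\mathrm{up}}$ be aggregated compositions, and fix $k<n$. Then $\Phi_k(\boldsymbol X^{a})\le\Phi_k(\boldsymbol X)\le\Phi_k(\boldsymbol X^{b})$, where*

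$$
X_j^{a}:=\begin{cases}X_j^{\mathrm{lo}},&j\le k,\\ X_j^{\mathrm{up}},&j>k,\end{cases}
\qquad
X_j^{b}:=\begin{cases}X_j^{\mathrm{up}},&j\le k,\\ \max\{X_k^{\mathrm{up}},X_j^{\mathrm{lo}}\},&j>k.\end{cases}
$$

*Both bounds are attained within the given range of $\boldsymbol X$.*

For an ordered ideal mixture whose temperature range contains all boiling points, the hypotheses hold automatically. Each bound then requires one bubble point calculation.

## 7 Conclusion

The monotonicity theorem of [4] does not depend on constant relative volatilities. It holds under the conditions (O), (S) and (R), also with the tray efficiencies of Section 2 and with flows satisfying (2). For ordered ideal mixtures, the criteria (S°) and (R°) are sharp in the sense of Theorem 5, and Clausius–Clapeyron mixtures always satisfy them.

For non-ideal mixtures, our conditions are only shown to be sufficient, and the neighborhood in Corollary 8 is not quantified. Pressure drop, general enthalpy balances and vapor-side efficiencies in the rectifying section are not covered. The effect of the extended bounds on solver running times remains to be tested.

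## A Proof of Corollary 8

In the unperturbed model, the equations $\sum_jK_j(T)x_j=1$ and $\sum_jy_j/K_j(T)=1$ determine $T$ as a smooth function of $\boldsymbol x$ and of $\boldsymbol y$, respectively. Hence $\boldsymbol x\mapsto\boldsymbol y$ is a diffeomorphism of the closed simplex. Differentiating the two equations gives

$$
c_{ik}=h_i\,\frac{K_k-K_{k+1}}{\sum_jy_jh_j}>0,\qquad
\tilde c_{ik}=h_i\,\frac{1/K_{k+1}-1/K_k}{\sum_jx_jh_j}>0 .
$$

The two remaining inequalities of Lemma 7 thus reduce to (14). They are strict on the compact sets $\{K_{i+1}\ge1\}$ and $\{K_i\le1\}$. For constant relative volatilities, this follows from $h_i=h_{i+1}$ and $K_i>K_{i+1}$. For Clausius–Clapeyron mixtures, it follows from $\tau_i>\tau_{i+1}$ in the proof of Corollary 6. By continuity, they remain strict on compact neighborhoods of these sets.

After a small $C^1$ perturbation, $\boldsymbol x\mapsto\boldsymbol y$ is still injective with invertible derivative. It maps each face of the simplex into itself, so it is onto, by a standard consequence of Sperner's lemma. The quantities $K_i$, $c_{ik}$ and $\tilde c_{ik}$, viewed as functions of $\boldsymbol x$, change by uniformly small amounts. In particular, the perturbed sets $\{K_{i+1}>1\}$ and $\{K_i<1\}$ lie in the neighborhoods above. All strict inequalities, including the volatility order, therefore persist, and Lemma 7 applies.

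Finally, suppose that all $\ln\gamma_i$ are small in $C^1$. By the implicit function theorem and compactness, the solution $T(\boldsymbol x)$ of $\sum_i\gamma_i(\boldsymbol x)K_i(T)x_i=1$ is $C^1$-close to the ideal bubble point. The same then holds for the equilibrium ratios. □

## B Proof of Lemma 9

Let $\boldsymbol x\preceq\boldsymbol x'$, so that $K_i'\le K_i$ for all $i$. From $Y_k=\sum_{i\le k}K_ix_i=1-\sum_{i>k}K_ix_i$, we obtain two rules.

1. If $x_i'\le x_i$ for all $i>k$, then $\Phi_k(\boldsymbol X')\ge\Phi_k(\boldsymbol X)$.
2. If $x_i'=x_i$ for all $i\le k$, then $\Phi_k(\boldsymbol X')\le\Phi_k(\boldsymbol X)$.

For the lower bound, define $Z_j:=X_j^{\mathrm{lo}}$ for $j\le k$ and $Z_j:=X_j$ for $j>k$. Then $\boldsymbol Z\le\boldsymbol X$, and $x_i\le z_i$ for $i>k$. Rule 1 gives $\Phi_k(\boldsymbol Z)\le\Phi_k(\boldsymbol X)$. Moreover, $\boldsymbol Z\le\boldsymbol X^a$ with equality in the first $k$ entries. Rule 2 gives $\Phi_k(\boldsymbol X^a)\le\Phi_k(\boldsymbol Z)$.

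For the upper bound, define $Z_j:=X_j^{\mathrm{up}}$ for $j\le k$ and $Z_j:=\max\{X_k^{\mathrm{up}},X_j\}$ for $j>k$. Then $\boldsymbol X\le\boldsymbol Z$. The map $t\mapsto\max\{X_k^{\mathrm{up}},t\}$ is non-decreasing and 1-Lipschitz, so $z_i\le x_i$ for $i>k$. Rule 1 gives $\Phi_k(\boldsymbol X)\le\Phi_k(\boldsymbol Z)$. Moreover, $\boldsymbol X^b\le\boldsymbol Z$ with equality in the first $k$ entries. Rule 2 gives $\Phi_k(\boldsymbol Z)\le\Phi_k(\boldsymbol X^b)$.

Both $\boldsymbol X^a$ and $\boldsymbol X^b$ are aggregated compositions lying between $\boldsymbol X^{\mathrm{lo}}$ and $\boldsymbol X^{\mathrm{up}}$. Hence the bounds are attained. □
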